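# A Short Proof of the Risk Bound for $L_1$-Regularized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gu and Ding showed that a sufficiently wide two-layer network, trained with the absolute loss under an $L_1$ constraint $V$ on its output layer, has statistical risk of order $(V\sqrt{d\log n}+\tau)/\sqrt n$, where $\tau$ is the noise level. This paper gives a short, self-contained proof of their theorem. It rests on two observations. Comparing a maximizer with an independent copy of itself does the work of both symmetrization and contraction. Sliding a neuron to a vertex determined by the sample does the work of an $\varepsilon$-net. The resulting bound has explicit constants, contains no noise term, and needs no restriction on the hidden weights.

**Index Terms.** Absolute loss; Generalization error; Neural network; Regularization; Statistical risk.

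## I. Introduction

The statistical risk of a two-layer network is governed by an approximation error and a generalization error. In Barron's analysis [1, 2], the first falls and the second grows with the number of neurons $r$, so $r$ must be tuned to the sample size $n$ and the input dimension $d$. The main theorem of Li, Gu and Ding [3, Theorem III.1] removes this tradeoff for the absolute loss. When the output coefficients have $L_1$ norm at most $V$, it bounds the risk by a constant multiple of

$$
\Bigl(\frac1{\sqrt r}+\delta_\eta\Bigr)C+\frac{V\sqrt{d\log n}+\tau}{\sqrt n}. \tag{1}
$$

Here $C$ measures the smoothness of the regression function, and $\delta_\eta$ measures how well a neuron with weights of size $\eta$ imitates a step.

The proof in [3] symmetrizes with a second sample, quotes the contraction lemma, and splits off the noise. It then treats a single neuron by a grid on its weights, Bernstein's inequality and a union bound. The approximation error is quoted from [1]. Textbook tools shorten this route, since the sharp contraction lemma [4] avoids the noise term and Massart's maximal inequality [5] avoids the tail estimates. That version still needs three separate results: symmetrization, contraction, and a covering number or VC bound.

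This paper replaces those three results by two elementary steps.

1. **Replacing one observation.** A three-line inequality turns one centered loss term directly into a random sign times the prediction. It is about as long as the induction step of the contraction lemma alone, and no separate symmetrization is needed.
2. **Sliding to a vertex.** A neuron can be moved, with little change in its values on the sample, until at most $d+1$ equations from a short list determine it. Counting the choices of equations takes one line. No grid on the weights, volume estimate or Sauer lemma is used.

The proof of the main theorem quotes nothing from learning theory or approximation theory. It gives (1) without $\tau$, and without the condition $\log\eta=O(\log n)$ imposed in [3].

**Related work on neural network analysis.** Generalization bounds with bounded output weights and unrestricted hidden weights are classical for threshold or monotone activations, where VC-type arguments apply [6, 7]. The activation here need not be monotone. Bach [8] treated Lipschitz losses with positively homogeneous activations. Klusowski and Barron [9] treated the squared loss with bounded hidden weights. A recent account of the standard symmetrization and contraction route is [10].

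**Related work on the proof techniques.** The inequality in Lemma II.2 is known, as it follows from symmetrization and contraction [4, 11]. The contribution is its direct proof, of which we know no earlier appearance. That proof borrows the induction over coordinates and its last step from the usual proof of contraction [4, 12]. Its use of an independent copy is the replace-one identity of algorithmic stability [13]. The sliding step is the standard construction of a basic feasible solution in linear programming, used in the spirit of sample compression [14]. It is followed by Massart's argument [5]. The approximation bound is Barron's [1], with Maurey's sampling argument [15]. We reprove it for completeness, using an explicit integral of step functions as in [16].

## II. Problem Formulation

### A. Model assumption and evaluation

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of $z=(x,y)$, where $y=f_*(x)+\varepsilon$. The input $x$ lies in a bounded set $\mathbb X\subset\mathbb R^d$ containing the origin. In [3] the noise is symmetric and satisfies $\mathbb E(\varepsilon^2\mid x)\le\tau^2$. We use neither condition.

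Define the excess loss, the risk and the empirical risk by

$$
\ell_f(z)=|y-f(x)|-|y-f_*(x)|,\qquad \mathcal R(f)=\mathbb E\,\ell_f(z),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\ell_f(z_i).
$$

All we need about the loss is that $\ell_{f_*}=0$ and

$$
|\ell_f(z)-\ell_g(z)|\le|f(x)-g(x)|. \tag{2}
$$

The networks form the class

$$
\mathcal F_V=\Bigl\{x\mapsto a_0+\sum_{j=1}^r a_j\sigma(w_j^\top x+b_j)\;:\;\sum_{j=0}^r|a_j|\le V,\ w_j\in\mathbb R^d,\ b_j\in\mathbb R\Bigr\}.
$$

Write $\|w\|_{\mathbb X}=\sup_{x\in\mathbb X}|w^\top x|$. For $\eta>0$, let $\mathcal F_V^\eta$ be the subclass in which $\|w_j\|_{\mathbb X}\le\eta$ and $|b_j|\le\eta$ for all $j$.

The estimator $\hat f_n$ is a measurable minimizer of $\sum_i|y_i-f(x_i)|$, equivalently of $\mathcal R_n$, over any class $\mathcal F$ with

$$
\mathcal F_V^\eta\subset\mathcal F\subset\mathcal F_V. \tag{3}
$$

This covers $\mathcal F_V$ itself and its restriction to $\sup_j\|w_j\|_{\mathbb X}\le\eta$ in [3]. If the minimum of $\mathcal R_n$ is reached only within $\gamma$, the risk bounds below increase by $\gamma$.

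### B. Notation

Put $H(t)=\mathbf 1\{t>0\}$ and $B=\sup_t|\sigma(t)|$. The function $\sigma$ acts on vectors coordinatewise. The variables $\xi,\xi_1,\dots,\xi_n$ are uniform signs, independent of each other and of the data. The symbol $\lesssim$ hides a constant that depends only on $\sigma$. As in [1, 3],

$$
\delta_\eta=\inf_{0<\epsilon<1/2}\Bigl\{2\epsilon+\sup_{|t|>\epsilon}|\sigma(\eta t)-H(t)|\Bigr\}.
$$

### C. Assumptions and classical results

**Assumption 1.** The activation $\sigma$ is bounded and $L$-Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$. In particular, $B\ge1$.

**Assumption 2.** On $\mathbb X$ there is a Fourier representation $f_*(x)=f_*(0)+\int(e^{\mathrm i\omega^\top x}-1)F(d\omega)$, with

$$
\int\|\omega\|_{\mathbb X}\,|F|(d\omega)\le C,\qquad V\ge2C+|f_*(0)|.
$$

**Assumption 3.** For $0<\epsilon<1$, we have $|\sigma(t)-H(t)|\le\epsilon$ whenever $|t|\ge T(\epsilon)$, where $T(\epsilon)>0$ is a polynomial in $1/\epsilon$.

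These are Assumptions 1–3 of [3], with the growth condition on $\eta$ deleted. The absolute values in Assumption 2 are not printed in [3], but they must be understood. For example, $V>2C+f_*(0)$ would allow $f_*\equiv-2B$, $C=0$ and $V=1$. With no noise, every network would then have risk at least $B$.

**Theorem II.1 (Approximation error bound, after Barron [1]).** *Under Assumptions 1 and 2, some $f_0\in\mathcal F_V^\eta$ satisfies*

$$
\mathbb E|f_0(x)-f_*(x)|\le2BC\Bigl(\frac1{\sqrt r}+2\delta_\eta\Bigr).
$$

Appendix A gives the proof.

### D. Model complexity and generalization error

The first lemma removes the loss and the responses.

**Lemma II.2 (Replacement).** *Under Assumptions 1 and 2,*

$$
\mathbb E\sup_{f\in\mathcal F_V}\{\mathcal R(f)-\mathcal R_n(f)\}\le\frac2n\,\mathbb E\sup_{f\in\mathcal F_V}\sum_{i=1}^n\xi_if(x_i).
$$

The second lemma bounds what remains. Put $T_n=T(1/(2n))$ and $K=\lceil2LnT_n\rceil+1$. Assumption 3 gives $\log K\lesssim\log n$.

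**Lemma II.3 (Complexity of $\mathcal F_V$).** *Under Assumptions 1 and 3, for any fixed $x_1,\dots,x_n\in\mathbb R^d$,*

$$
\mathbb E\sup_{f\in\mathcal F_V}\sum_{i=1}^n\xi_if(x_i)\le V+BV\sqrt{2n(d+1)\log(2nK)}.
$$

Appendices B and C prove the two lemmas.

## III. Main Results

**Theorem III.1 (Statistical risk bound).** *Under Assumptions 1–3, the estimator $\hat f_n$ over any class (3) satisfies*

$$
\mathbb E\,\mathcal R(\hat f_n)\le2BC\Bigl(\frac1{\sqrt r}+2\delta_\eta\Bigr)+\frac{2V}n+2BV\sqrt{\frac{2(d+1)\log(2nK)}n}. \tag{4}
$$

*Consequently,*

$$
\mathbb E\,\mathcal R(\hat f_n)\lesssim\Bigl(\frac1{\sqrt r}+\delta_\eta\Bigr)C+V\sqrt{\frac{d\log n}n}. \tag{5}
$$

*If $r\ge n$ and $\eta\ge2nT_n$, then*

$$
\mathbb E\,\mathcal R(\hat f_n)\lesssim V\sqrt{\frac{d\log n}n}. \tag{6}
$$

The proof is in Appendix D. Since $\tau\ge0$, bounds (5) and (6) imply the two assertions of [3, Theorem III.1]. The threshold $2nT_n$ is polynomial in $n$, so (6) is also available under the growth condition on $\eta$ used there.

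The noise level is absent because the proof only compares two losses at the same observation, and the bound (2) does not involve $y$. The size of the hidden weights is absent from the generalization term because Lemma II.3 uses only the dimension of the space of vectors $(w^\top x_i+b)_{i\le n}$.

**Remark.** As in the proof in [3], the risk is averaged over the training sample. A high-probability version follows from McDiarmid's inequality [17]. It states that if $\Phi$ is a function of $n$ independent variables and changing one of them changes $\Phi$ by at most $c$, then $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-2t^2/(nc^2)}$. Since $|\ell_{f_0}-\ell_f|\le2BV$, this applies to the right side of (9) below with $c=4BV/n$. So with probability at least $1-\beta$, the risk $\mathcal R(\hat f_n)$ exceeds the right side of (4) by at most $BV\sqrt{8\log(1/\beta)/n}$.

## IV. Conclusion and Further Remarks

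The risk bound of Li, Gu and Ding follows from one replacement inequality, one count of vertices, and Barron's sampling argument. Because the loss enters only through (2), the same proof covers every loss that is $1$-Lipschitz in the prediction, convex or not. We have not addressed the separate results of [3] on minimax lower bounds and sparse inputs. The factor $\sqrt{\log n}$ comes from the count of vertices, and it would be interesting to remove it by an equally short argument.

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39:930–945, 1993.

[2] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14:115–133, 1994.

[3] G. Li, Y. Gu and J. Ding. The efficacy of $L_1$ regularization in two-layer neural networks. arXiv:2010.01048, 2020.

[4] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

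[5] P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9:245–303, 2000.

[6] W. S. Lee, P. L. Bartlett and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*, 42:2118–2132, 1996.

[7] L. Gurvits and P. Koiran. Approximation and learning of convex superpositions. *J. Comput. Syst. Sci.*, 55:161–170, 1997.

[8] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.*, 18(19):1–53, 2017.

[9] J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434, 2016.

[10] Y. Jiao, P. Wu, J. Z. Yang and P. Zhang. Error analysis of deep learning. arXiv:2611.23321, 2026.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

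[13] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[14] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] M. Telgarsky. *Deep Learning Theory Lecture Notes*, 2021.

[17] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

## Appendix

### A. Proof of Theorem II.1

Write $F(d\omega)=e^{\mathrm i\theta(\omega)}|F|(d\omega)$ and $\rho=\|\omega\|_{\mathbb X}$. If $\int\rho\,d|F|=0$, then $f_*$ is constant on $\mathbb X$ and we take $f_0=f_*(0)$. Otherwise, decrease $C$ so that $C=\int\rho\,d|F|$.

For $x\in\mathbb X$ and $\rho>0$, the fundamental theorem of calculus gives

$$
e^{\mathrm i\omega^\top x}-1=\rho\sum_{s=\pm1}\int_0^1\mathrm i s\,e^{\mathrm i s\rho t}\,H(s\,\omega^\top x/\rho-t)\,dt.
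$$

Draw, independently, $\omega$ from the probability measure $\rho|F|/C$, a uniform sign $s$, and a uniform $t\in[0,1]$. Put $v=s\omega/\rho$ and $\alpha=-2Cs\sin(s\rho t+\theta(\omega))$. Integrating the identity against $F$ and taking real parts gives

$$
f_*(x)-f_*(0)=\mathbb E\,\alpha H(v^\top x-t),\qquad|\alpha|\le2C,\quad\|v\|_{\mathbb X}=1. \tag{7}
$$

From $r$ independent copies of $(\alpha,v,t)$, form the random network

$$
f(x)=f_*(0)+\frac1r\sum_{j=1}^r\alpha_j\,\sigma\bigl(\eta(v_j^\top x-t_j)\bigr),
$$

which belongs to $\mathcal F_V^\eta$.

Fix $x$. The event $|v^\top x-t|\le\epsilon$ has probability at most $2\epsilon$, and $|\sigma-H|\le2B$. Hence

$$
\mathbb E\bigl|\sigma(\eta(v^\top x-t))-H(v^\top x-t)\bigr|\le2B\delta_\eta.
$$

By (7), the mean of $f(x)$ is within $4BC\delta_\eta$ of $f_*(x)$. Its standard deviation is at most $2BC/\sqrt r$. Therefore $\mathbb E|f(x)-f_*(x)|\le2BC(r^{-1/2}+2\delta_\eta)$. Average over $x$, and choose a realization $f_0$ that does at least as well as the mean. ∎

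### B. Proof of Lemma II.2

The expressions under both suprema are bounded and continuous in the network parameters, so we may restrict to rational parameters. By monotone convergence, it suffices to let $f$ range over a finite set.

We claim that, for any real function $A$ on this set,

$$
\mathbb E\max_f\{A(f)+\mathcal R(f)-\ell_f(z)\}\le\mathbb E\max_f\{A(f)+2\xi f(x)\}. \tag{8}
$$

Let $g$ be the maximizer on the left, with ties broken in a fixed order. Let $h$ have the same distribution as $g$ and be independent of $z$. Then $\mathbb EA(g)=\mathbb EA(h)$ and $\mathbb E\mathcal R(g)=\mathbb E\mathcal R(h)=\mathbb E\ell_h(z)$. So the left side of (8) equals

$$
\begin{aligned}
&\mathbb E\bigl[\tfrac12A(g)+\tfrac12A(h)+\ell_h(z)-\ell_g(z)\bigr]\\
&\quad\le\mathbb E\bigl[\tfrac12A(g)+\tfrac12A(h)+|h(x)-g(x)|\bigr]\\
&\quad\le\mathbb E\bigl[\tfrac12\max_f\{A(f)+2f(x)\}+\tfrac12\max_f\{A(f)-2f(x)\}\bigr].
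\end{aligned}
$$

The first inequality is (2). For the second, put whichever of $g,h$ is larger at $x$ into the first maximum, and the other into the second. The last line is the right side of (8).

Now start from $\mathbb E\max_f\sum_i\{\mathcal R(f)-\ell_f(z_i)\}$. For $i=1,\dots,n$ in turn, replace the $i$th term by $2\xi_if(x_i)$. Apply (8) conditionally on $(z_j,\xi_j)_{j\ne i}$, with $A$ the sum of the other $n-1$ terms. It shows that no replacement decreases the expectation. Dividing by $n$ proves the lemma. ∎

### C. Proof of Lemma II.3

Place $K$ equally spaced *knots* in $[-T_n,T_n]$, including both endpoints. Their spacing is at most $1/(Ln)$. By Assumptions 1 and 3, they cut $\mathbb R$ into closed intervals, two of them unbounded, on each of which $\sigma$ varies by at most $1/n$.

The vectors $(w^\top x_i+b)_{i\le n}$ form a subspace $U\subset\mathbb R^n$ of dimension at most $d+1$. Call $u\in U$ a *vertex* if the coordinates of $u$ that equal knots determine $u$ within $U$. In that case $\dim U$ of these coordinates suffice. Each is specified by an index and a knot, so there are at most $(nK)^{d+1}$ vertices.

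Start at any $v\in U$. If the current point is not a vertex, some line in $U$ through it keeps fixed all coordinates that equal knots. Slide along this line to the nearest point at which another coordinate equals a knot. After at most $n$ moves we reach a vertex $u$. No coordinate has crossed a knot, so

$$
\|\sigma(v)-\sigma(u)\|_1\le n\cdot\frac1n=1.
$$

Let $G$ consist of $\pm(1,\dots,1)$ and the vectors $\pm\sigma(u)$ for all vertices $u$. Then $|G|\le(2nK)^{d+1}$. Put $M=\max_{g\in G}\sum_i\xi_ig_i$. Every neuron satisfies $|\sum_i\xi_i\sigma(w^\top x_i+b)|\le M+1$, and also $|\sum_i\xi_i|\le M$. Hence

$$
\sup_{f\in\mathcal F_V}\sum_i\xi_if(x_i)\le V(M+1).
$$

Finally, for $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$
e^{\lambda\mathbb EM}\le\sum_{g\in G}\prod_{i=1}^n\cosh(\lambda g_i)\le|G|\,e^{\lambda^2nB^2/2}.
$$

Taking $\lambda^2=2\log|G|/(nB^2)$ yields $\mathbb EM\le B\sqrt{2n\log|G|}$, which proves the lemma. ∎

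### D. Proof of Theorem III.1

Take $f_0$ from Theorem II.1. It belongs to $\mathcal F$ by (3), so $\mathcal R_n(\hat f_n)\le\mathcal R_n(f_0)$. Thus

$$
\mathcal R(\hat f_n)\le\mathcal R_n(f_0)+\sup_{f\in\mathcal F_V}\{\mathcal R(f)-\mathcal R_n(f)\}. \tag{9}
$$

By (2), the first term has mean $\mathcal R(f_0)\le\mathbb E|f_0(x)-f_*(x)|$, which Theorem II.1 bounds. Lemmas II.2 and II.3 bound the mean of the second term. This proves (4), and (5) follows from $\log K\lesssim\log n$.

If $\eta\ge2nT_n$, taking $\epsilon=1/(2n)$ in the definition of $\delta_\eta$ gives $\delta_\eta\le3/(2n)$. Together with $r\ge n$ and $C\le V/2$, this turns (5) into (6). ∎
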